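# Deficiency of discrete sampling in periodic functional deconvolution: The wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky and Sapatinas (2009) compared continuous and discrete functional deconvolution through their minimax rates. We determine how far this can be strengthened to a comparison of experiments in their wave equation example. A mean-zero initial velocity is to be recovered from data in a time window $[a,b]\subset(0,1)$. Both experiments have sample size $n$. The discrete one uses $M$ distinct times, among which the observations may be divided unequally.

For trigonometric polynomials of degree $K\le n^{1/4}$, with $b-a=1/2$ and $M\le cK$, the smallest Le Cam deficiency of a fixed design has exact order $\min(1,K^{1/2}M^{-2/3})$. Thus discrete data become as good as continuous data, for all bounded losses, at the threshold $M\asymp K^{3/4}$. The optimal designs come from an elliptic quadric over a finite field. Up to logarithmic factors, the same holds for every window containing the time $1/2$, at which the wave vanishes identically. For every other window the threshold is $K$. Random designs have threshold $K^{1/2}$ for all windows.

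For Besov balls with $s>1/2$ and $2\le p<\infty$, all the lower bounds hold with $K\asymp n^{1/(2s+3)}$. The thresholds $K$ and $K^{1/2}$ remain sharp, and the remaining exponent lies between $3/4$ and $3/4+1/(16s+20)$.

## 1. Introduction

We study inference on a real 1-periodic function $f$ with mean zero, based on noisy observations of

$$h_f(u,t)=\frac12\int_{t-u}^{t+u}f(x)\,dx,\qquad u\in U=[a,b],\quad t\in T=\mathbb R/\mathbb Z,$$

where $0<a<b<1$. This is the solution at time $u$ of the wave equation with zero initial displacement and initial velocity $f$. It is Example 4 of Pensky and Sapatinas (2009).

The *continuous* experiment $\mathcal C$ consists of observing

$$y(u,t)=h_f(u,t)+\sqrt{(b-a)/n}\;z(u,t),\qquad u\in U,\ t\in T,\tag{1.1}$$

where $z$ is two-dimensional Gaussian white noise. With the factor $b-a$, which is irrelevant for rates, (1.1) represents $n$ observations spread evenly over $U\times T$. A *discrete* experiment $\mathcal D$ with $M$ channels consists of observing

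$$y_i=h_f(u_i,t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.2}$$

where the $\varepsilon_i$ are independent standard normal variables and the times $u_i\in U$ take at most $M$ distinct values. This includes the usual multichannel model, which has $n/M$ equispaced points in each channel.

Pensky and Sapatinas (2009) asked when continuous data have an advantage over discrete data. They showed that the minimax rates agree if the Fourier coefficients of the kernel decay in the same way for all $u$. The wave kernel fails this condition, because its coefficients have zeros. For kernels of this type, Pensky and Sapatinas (2010) recovered the continuous rate with $M\ge cn^{1/3}$ equispaced channels. Building on Johnstone and Raimondo (2004) and De Canditiis and Pensky (2006), Pensky and Sapatinas (2011) lost only a factor $n^{o(1)}$ with $M\asymp\sqrt{\ln n/\ln\ln n}$.

Equality of rates concerns one loss function and ignores constant factors. Le Cam's deficiency removes both limitations. For experiments $\mathcal E=(P_f)$ and $\mathcal E'=(Q_f)$ indexed by a class $\mathcal F$, put

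$$\delta(\mathcal E,\mathcal E')=\inf_\Gamma\sup_{f\in\mathcal F}\|\Gamma P_f-Q_f\|_{TV},\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},$$

where $\Gamma$ runs over Markov kernels. If $\delta(\mathcal D,\mathcal C)\to0$, every procedure based on (1.1) can be matched asymptotically using (1.2), uniformly in $f$ and for every bounded loss. If $\Delta(\mathcal D,\mathcal C)\to0$, the experiments are asymptotically equivalent [Le Cam (1986)]. Equivalence of regression and white noise goes back to Brown and Low (1996); see Reiß (2008) for a Fourier approach. Here the design is optimized, and the quantity of interest is the number of channels.

Let $K$ be the number of frequencies that can be estimated, as defined in Section 2. We obtain the following thresholds.

| Requirement | Design | Window | Threshold for $M$ |
|---|---|---|---|
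| $\Delta(\mathcal D,\mathcal C)\to0$ | fixed | any | $K$ |
| $\delta(\mathcal D,\mathcal C)\to0$ | fixed | $1/2\notin U$ | $K$ |
| $\delta(\mathcal D,\mathcal C)\to0$ | fixed | $1/2\in U$ | $K^{3/4}$ |
| $\delta(\mathcal D,\mathcal C)\to0$ | random | any | $K^{1/2}$ |

All four lower bounds hold for the band-limited classes and the Besov balls of Section 2, and so do the upper bounds in rows 1, 2 and 4. In row 3, the upper bound for band-limited classes is exact when $b-a=1/2$ and otherwise loses a logarithmic factor. For Besov balls its exponent is larger by $1/(16s+20)$.

The exponent $3/4$ comes from a one-sided power sum problem: how small can the *positive parts* of the Fourier coefficients of a measure with $M$ atoms be? Related lower bounds appear in Andersson (2007) and Beukers and Tijdeman (2011). The closest results concern graphs. Balla (2021) and Räty, Sudakov and Tomon (2023) bounded the second eigenvalue of dense regular graphs from below, and Zhang (2024) bounded the sum of squares of the positive eigenvalues. From the last two papers we borrow two ideas: a third moment gives the lower bound, and elliptic quadrics are extremal. Our task is to realize this structure on the circle, inside a prescribed window, and to convert it into a comparison of experiments.

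Section 2 constructs the designs. Sections 3 and 4 give the lower and upper bounds, Section 5 contains examples, and Section 6 discusses what remains open. Proofs are in Section 7.

## 2. Construction of the designs

Write $f=\sum_{m\ne0}f_m\varphi_m$, where $\varphi_m(t)=\sqrt2\cos2\pi mt$ and $\varphi_{-m}(t)=\sqrt2\sin2\pi mt$ for $m\ge1$. Then

$$h_f(u,t)=\sum_{m\neq0}g_m(u)f_m\varphi_m(t),\qquad g_m(u)=\frac{\sin2\pi mu}{2\pi m}.$$

We consider two classes of mean-zero functions.

* **Case I.** $\mathcal F$ consists of all trigonometric polynomials of degree at most $K$, where $K=K_n\to\infty$ and $K\le n^{1/4}$.
* **Case II.** $\mathcal F$ is the Besov ball $B^s_{p,q}(A)$ with $s>1/2$, $2\le p<\infty$ and $1\le q\le\infty$, and $K=\lfloor n^{1/(2s+3)}\rfloor$.

The Besov norm is the $\ell_q$ norm of the sequence $2^{j(s+1/2-1/p)}\|b_{j\cdot}\|_p$, $j\ge0$, where $b_{jk}$ are the periodized Meyer wavelet coefficients. The letters $c,C$ denote positive constants that depend only on $U$ and the fixed parameters of the class.

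The value of $g_m^2(u)$ depends only on $\pm2u$ modulo 1. We therefore represent a design by the law $\mu$ of $\pm2u_i$ on $T$, where the sign and the index are uniformly random. Its continuous counterpart has the bounded even density

$$\rho(x)=\frac1{4(b-a)}\sum_{k\in\mathbb Z}\big[\mathbb I(k+x\in2U)+\mathbb I(k-x\in2U)\big].$$

Put $S=\{\rho>0\}$ and $\hat\mu(m)=\int e^{-2\pi imx}d\mu(x)$. Then $|\hat\rho(m)|\le C/|m|$ and $\inf_{m\ne0}(1-\hat\rho(m))>0$. If $1/2\notin U$, the set $S$ is at a positive distance from 0. If $1/2\in U$, the density $\rho$ is bounded below near 0. If $b-a=1/2$, then $\rho=1$ almost everywhere.

Define

$$\tau(m)=\frac{1-\hat\rho(m)}{8\pi^2m^2},\qquad\theta_m=\sqrt{n\tau(m)}\,f_m,$$

$$d_m=\hat\mu(m)-\hat\rho(m),\qquad \lambda_m(\mu)=1-\frac{d_m}{1-\hat\rho(m)}.$$

Here $\tau(m)$ is the average of $g_m^2$ over $U$. The number $\lambda_m(\mu)\in[0,C]$ is the ratio of discrete to continuous information at frequency $m$, so information is lost exactly where $d_m>0$.

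Let $\mathcal G(\lambda)$ be the experiment $X_m=\sqrt{\lambda_m}\,\theta_m+\xi_m$, $m\ne0$, with independent standard normal $\xi_m$. By sufficiency, $\mathcal C$ is equivalent to $\mathcal G(1)$. In Case II we have $\sum_{|m|\ge L}f_m^2\le CL^{-2s}$. Hence

$$\sum_{|m|>K}(m/K)^2\theta_m^2\le CK\ \ \text{(both cases)},\qquad\sum_{|m|\ge L}\theta_m^2\le CnL^{-2s-2}\ \ \text{(Case II)}.\tag{2.1}$$

We now construct measures with small $(d_m)_+$. Let $r$ be an odd prime, $\omega$ a quadratic nonresidue modulo $r$, and $\ell$ an integer with $2\le\ell\le r$. Put $\operatorname{tri}_\eta(x)=(1-|x|/\eta)_+$. For $x\in\mathbb Z^4$, let $Q(x)=x_1^2-\omega x_2^2-x_3x_4$ and

$$W(x)=\frac{\operatorname{tri}_r(x_1)\operatorname{tri}_r(x_2)\operatorname{tri}_r(x_3)\operatorname{tri}_\ell(x_4)}{r^3\ell}\cdot r\,\mathbb I\big(Q(x)\equiv0\bmod r\big).$$

For $z\in T^4$, let $\widehat W(z)=\sum_xW(x)e^{2\pi ix\cdot z}$ and

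$$\Phi(z)=\Phi_r(z_1)\Phi_r(z_2)\Phi_r(z_3)\Phi_\ell(z_4),\qquad\Phi_k(t)=\Big(\frac{\sin\pi kt}{k\sin\pi t}\Big)^2.$$

Note that $0\le\Phi\le1$ and $\int\Phi=1/(r^3\ell)$.

**Lemma 1.** *The function $W$ is even and is supported on at most $32r^2\ell$ points. For all $z\in T^4$,*

$$\Phi(z)-\frac1\ell\le\widehat W(z)\le\Phi(z)+\frac1{r\ell}.$$

Let $\boldsymbol\alpha$ be uniform on $T^4$, and let $\nu$ put mass $W(x)/\widehat W(0)$ at each point $\boldsymbol\alpha\cdot x\in T$. We have $\widehat W(0)\ge1/2$, and $m\boldsymbol\alpha$ is uniform on $T^4$ for $m\ne0$. Therefore

$$-\frac2\ell\le\hat\nu(m)\le\frac2{r\ell}+2\Phi(m\boldsymbol\alpha),\qquad\mathbb E\,\Phi(m\boldsymbol\alpha)^2\le\frac1{r^3\ell}\qquad(m\neq0).\tag{2.2}$$

For $\ell=r$, this measure has $O(r^3)$ atoms, and the positive parts of its coefficients have root mean square $O(r^{-2})$. Independent points would give only $r^{-3/2}$. The next lemma adapts $\nu$ to a general window.

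**Lemma 2.** *Let $1/2\in U$. There are constants $\ell_0,\eta>0$ with the following property. For every odd prime $r$, integers $\ell_0\le\ell\le r$ and $L\ge1$, and $0<\epsilon<\eta$, there is a symmetric probability measure $\mu$ on $S$ with at most $Cr^2\ell(\ln r)^3$ atoms such that*

$$d_m\le\frac C{r\ell}+\zeta_m\quad(0<|m|\le L),\qquad \sum_{0<|m|\le L}\zeta_m^2\le C\Big(\frac L{r^3\ell}+\frac1{\ell^2}\Big)\tag{2.3}$$

*for some $\zeta_m\ge0$, and $\mu\{x:\operatorname{dist}(x,T\setminus S)\le\epsilon\}\le C\epsilon$. If $b-a=1/2$, the factor $(\ln r)^3$ can be omitted.*

## 3. Lower bounds for the deficiency

Let $\delta_n(M)$ and $\Delta_n(M)$ be the infima of $\delta(\mathcal D,\mathcal C)$ and $\Delta(\mathcal D,\mathcal C)$ over fixed designs (1.2) with at most $M$ channels. Let $\delta_n^{\rm ran}(M)$ be the infimum of $\delta(\mathcal D,\mathcal C)$ over random designs with at most $M$ channels. A random design has a law not depending on $f$, is independent of the noise, and is observed.

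**Lemma 3.** *There is $c_1>0$ such that, if $M\le c_1L$, every symmetric probability measure on $S$ with at most $2M$ atoms satisfies*

$$\sum_{|m|\le L}\Big(1-\frac{|m|}{L+1}\Big)^2d_m^2\ge\frac{cL}M,\qquad\sum_{|m|\le L}(d_m)_+^2\ge\frac{cL}{M^{4/3}}.$$

*If $1/2\notin U$, the second sum is at least $cL/M$.*

**Theorem 1.** *In Cases I and II there is $c_0>0$ such that, for large $n$ and $1\le M\le c_0K$:*

1. $\delta_n(M)\ge c\min(1,K^{1/2}M^{-2/3})$.
2. $\Delta_n(M)\ge c$. *If $1/2\notin U$, then also $\delta_n(M)\ge c$.*
3. $\delta_n^{\rm ran}(M)\ge c\min(1,K^{1/2}M^{-1})$.

*In Case II, part 2 holds for $M\le C_0K$ with any fixed $C_0$, and $c$ then depends on $C_0$.*

**Remark 1.** The bounds allow arbitrary spatial points $t_i$ and arbitrary numbers of observations in the channels. In particular, they apply to the discrete model of Pensky and Sapatinas (2009) with any number of points per channel.

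## 4. Upper bounds for the deficiency

Two lemmas reduce the upper bounds to properties of $\mu$. Both are of a standard type.

**Lemma 4.** *Let $0\le\lambda_m\le C$ and $\lambda'_m=(1-\kappa_m)\lambda_m$ with $\kappa_m\le1$. For every finite set $I$ of frequencies,*

$$\delta\big(\mathcal G(\lambda'),\mathcal G(\lambda)\big)^2\le C\sum_{m\in I}(\kappa_m)_+^2+C\sup_{f\in\mathcal F}\sum_{m\notin I}(\kappa_m)_+^2\theta_m^2.$$

*The same bound holds for $\Delta^2$ with $|\kappa_m|$ in place of $(\kappa_m)_+$.*

**Lemma 5.** *Let $M\le n^{1/4}$, and let $\mu$ be a symmetric probability measure on $S$ carried by at most $M$ pairs $\pm x_l$. For large $n$, there is a design with at most $M$ channels and an equispaced grid in each channel such that*

$$\delta\big(\mathcal D,\mathcal G(\lambda(\mu))\big)\le CK^{1/2}/M.$$

*If $\mu$ gives mass $1/M$ to each of $M$ pairs, the same bound holds for $\Delta$.*

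**Theorem 2.** *Let $1/2\in U$.*

1. *In Case I, for large $n$ and $2\le M\le K$,*
$$\delta_n(M)\le CK^{1/2}M^{-2/3}(\ln M)^2.$$
*If $b-a=1/2$, the factor $(\ln M)^2$ can be omitted.*
2. *In Case II, $\delta_n(M)\to0$ whenever $M\ge K^\gamma(\ln n)^6$, where*
$$\gamma=\frac{3s+4}{4s+5}=\frac34+\frac1{16s+20}.$$

**Theorem 3.** *In Cases I and II, for every window and large $n$:*

1. $\Delta_n(M)\le C(K/M)^{1/2}$ *if $1\le M\le n^{1/4}$.*
2. $\delta_n^{\rm ran}(M)\le CK^{1/2}/M$ *if $1\le M\le K$.*

**Remark 2.** Since $h_f(1/2,\cdot)=0$, an observation at time $1/2$ carries no information. Yet the presence of this time in the window decides whether a fixed design with $o(K)$ channels can replace continuous data. Channels near $1/2$ correspond to atoms near 0. In the proof of Lemma 2, these atoms offset the losses that the other channels would cause.

## 5. Examples

**Example 1 (Band-limited velocity).** In Case I with $U=[1/4,3/4]$, Theorems 1–3 give, for $M\le c_0K$,

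$$\Delta_n(M)\asymp1,\qquad\delta_n(M)\asymp\min(1,K^{1/2}M^{-2/3}),\qquad\delta_n^{\rm ran}(M)\asymp\min(1,K^{1/2}M^{-1}).$$

In particular, $\delta_n(M)\to0$ if and only if $M/K^{3/4}\to\infty$. For $U=[0.1,0.5]$, it suffices that $M/(K^{3/4}\ln^3K)\to\infty$. For $U=[0.1,0.49]$, order $K$ channels are necessary.

**Example 2 (Besov balls).** In Case II, asymptotic equivalence is attainable by fixed designs if and only if $M/n^{1/(2s+3)}\to\infty$. If $1/2\notin U$, the same condition is necessary and sufficient for $\delta_n(M)\to0$. For every window, $\delta_n^{\rm ran}(M)\to0$ if and only if $M/n^{1/(4s+6)}\to\infty$.

For $s=1$ these thresholds are $n^{0.2}$ and $n^{0.1}$. If $1/2\in U$, the threshold for $\delta_n(M)\to0$ then lies between $n^{0.15}$ and $n^{0.156}$.

**Example 3 (A super-smooth kernel).** Suppose that the recording instrument convolves the wave with a known real even function $G$ satisfying $\hat G(m)^2\asymp\exp(-\alpha|m|^\beta)$, where $\alpha,\beta>0$. Let $f$ range over the mean-zero members of $B^s_{p,q}(A)$, with $s>1/\min(p,2)$ and $1\le p,q\le\infty$. Then all conclusions of Case I hold for $M\le c_0K$, with $K=\lfloor(\ln n/\alpha)^{1/\beta}\rfloor$.

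Indeed, truncating $G*f$ at frequency $2K$ changes it by at most $n^{-1/2-c}$ uniformly. Each experiment therefore changes by $O(n^{-c})$ in total variation, and the upper bounds for degree $2K$ apply. For the lower bounds, give $G*f$ the prior of Section 7.1 with $L=\lfloor K/2\rfloor$ and $v=1$. The expected Besov norm of $f$ is then $O(n^{-c})$, so the prior leaves the ball with probability $O(n^{-c})$.

Thus, for $b-a=1/2$, the deficiency over these Besov balls tends to zero for some fixed designs if and only if $M/(\ln n)^{3/(4\beta)}\to\infty$.

## 6. Discussion: rates, domination and equivalence

In the heat and Laplace examples of Pensky and Sapatinas (2009), one point $u^*$ maximizes $|g_m(u)|$ for all $m$. A single channel then has $\lambda_m\ge1$ at every frequency. The wave equation has no such point. By Hoeffding's inequality, $O(\ln n)$ random times still give $\lambda_m\ge1/2$ for all $0<|m|\le n$ with high probability. The thresholds found here are the price of removing this last constant factor.

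Between $K^{3/4}$ and $K$ channels, the designs of Theorem 2(1) can simulate the continuous data, but the converse fails by Theorem 1(2). Discretization forces a large value of $\sum d_m^2$, and the quadric puts almost all of it on frequencies where information is gained.

We leave three questions open:

* the exact exponent in $[3/4,\gamma]$ for Case II when $1/2\in U$;
* whether the logarithm in Theorem 2(1) is needed for general windows;
* whether Theorem 2 holds with equally many observations in every channel.

## 7. Proofs

### 7.1. Lower bounds

**Proof of Lemma 3.** Let $F$ be the Fejér kernel, with $\hat F(m)=(1-|m|/(L+1))_+$. It is nonnegative, is at least $cL$ on an interval of length $1/(L+1)$, and satisfies $F(x)\le1/(4x^2)$ for $0<|x|\le1/2$. If $w_l$ are the masses of $\mu$, then

$$\|\mu*F\|_j^j\ge\sum_lw_l^j\|F\|_j^j\ge c(L/M)^{j-1},\qquad j=2,3.\tag{7.1}$$

Since $\rho*F\le\|\rho\|_\infty$, the first assertion follows from Parseval's identity when $c_1$ is small.

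Put

$$P(x)=\sum_m\hat F(m)(d_m)_+e^{2\pi imx},\qquad R(x)=\sum_m\hat F(m)(-d_m)_+e^{2\pi imx},\qquad H=\rho*F+P.$$

These functions are real and even, and $H-R=\mu*F\ge0$. The Fourier coefficients of $R$ are nonnegative, so $\int R^3\ge0$. As $R\le H$, the negative and positive parts of $R$ satisfy

$$\|R_-\|_3\le\|R_+\|_3\le\|H\|_3.$$

From $0\le\mu*F\le|H|+R_-$ and (7.1), we obtain

$$c(L/M)^{2/3}\le2\|H\|_3\le2\|\rho\|_\infty+2\|P\|_3.$$

Also, $\|P\|_3^3\le\|P\|_\infty\|P\|_2^2\le\sqrt{2L}\,\|P\|_2^3$. For small $c_1$, it follows that $\|P\|_2\ge cL^{1/2}M^{-2/3}$. This gives the second assertion.

Now let $1/2\notin U$ and put $2\eta=\operatorname{dist}(0,S)$. Then $\mu*F\le C$ on $[-\eta,\eta]$. We use Wiener's classical argument for functions with nonnegative Fourier coefficients. The coefficients of $\operatorname{tri}_\eta$ are nonnegative and its mean is $\eta$, so

$$\eta\|R\|_2^2\le\int R^2\operatorname{tri}_\eta\le\int_{-\eta}^{\eta}(H-\mu*F)^2\le C(1+\|P\|_2^2).$$

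Hence $\|\mu*F\|_2\le\|H\|_2+\|R\|_2\le C(1+\|P\|_2)$. By (7.1), $\|P\|_2^2\ge cL/M$ for small $c_1$. ∎

**Proof of Theorem 1.** We use two known results.

* The centered Gaussian measure of a symmetric convex set does not increase under translation [Anderson (1955)].
* If $\Sigma$ is positive definite with eigenvalues $\sigma_j$, then
$$\|N(0,\Sigma)-N(0,\mathrm{Id})\|_{TV}\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_j(\sigma_j-1)^2\big)^{1/2}\Big\}\tag{7.2}$$
[Devroye, Mehrabian and Reddad (2018), Theorem 1.1].

*The prior.* Take $L=K$, except for the last assertion of the theorem, where $L=\max(K,\lceil M/c_1\rceil)$. Let $\Pi$ make $\theta_m$, $0<|m|\le L$, independent $N(0,v)$ variables, and set all other coefficients to zero. In Case I, take $v=1$.

In Case II, $b_{jk}$ has variance at most $Cv4^j/n$ and vanishes for $2^j>3L$. The expected Besov norm is therefore at most $C\sqrt{v/n}\,L^{s+3/2}$, which is at most $A/2$ for a small constant $v\le1$. Since $\|b_{j\cdot}\|_p\le\|b_{j\cdot}\|_2$, the Besov norm is a $CK^{-1/p}$-Lipschitz function of $\theta/\sqrt v$. Gaussian concentration gives $\Pi(\mathcal F^c)\le\exp(-cK^{2/p})$.

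For any kernel $\Gamma$, the maximal simulation error over $\mathcal F$ is at least its $\Pi$-average minus $\Pi(\mathcal F^c)$. The last term is $o(K^{-1/2})$, which is negligible in all the asserted bounds. The average is the total variation distance between two joint laws of $\theta$ and the data, one true and one simulated.

*The information matrix.* Let $\Lambda$ be the $2L\times2L$ information matrix of (1.2) for $\theta$. Since $\varphi_m^2+\varphi_{-m}^2=2$, we have $\Lambda_{mm}+\Lambda_{-m,-m}=2\lambda_m$. The spectral theorem and Jensen's inequality give

$$\psi(\Lambda)_{mm}+\psi(\Lambda)_{-m,-m}\ge2\psi(\lambda_m)\tag{7.3}$$

for every convex function $\psi$ on $[0,\infty)$.

*Fixed designs.* Let $Y$ consist of the coordinates $0<|m|\le L$ of the true or simulated data of $\mathcal G(1)$. Consider the standardized posterior residual

$$Z=\sqrt{\frac{1+v}{v}}\Big(\theta-\frac{v}{1+v}Y\Big).$$

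For true data, $Z\sim N(0,\mathrm{Id})$. Suppose instead that $Y$ is simulated from the observations $y$ in (1.2). The Gaussian vector $\theta-\mathbb E(\theta\mid y)$ is independent of $(y,Y)$. Hence $Z$ is the sum of an $N(0,\Sigma)$ vector and an independent vector, where

$$\Sigma=(1+v)(\mathrm{Id}+v\Lambda)^{-1}.\tag{7.4}$$

Project onto the eigenspaces of $\Sigma$ with eigenvalues above 1. On this subspace, the set where the standard normal density exceeds the $N(0,\Sigma)$ density is a centered ellipsoid. By Anderson's inequality, the additional independent vector cannot increase its probability. Thus (7.2), restricted to this subspace, bounds the simulation error from below.

An eigenvalue $x<1$ of $\Lambda$ corresponds to $\sigma-1=v(1-x)/(1+vx)\ge v(1-x)/2$. Applying (7.3) with $\psi(x)=(1-x)_+^2$, we get

$$\delta(\mathcal D,\mathcal C)\ge c\min\Big\{1,\Big(\sum_{|m|\le L}(d_m)_+^2\Big)^{1/2}\Big\}-\Pi(\mathcal F^c).$$

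Now interchange the experiments and use the standardized posterior residual of $\mathcal D$. The matrix (7.4) becomes $(\mathrm{Id}+v\Lambda)/(1+v)$. With $\psi(x)=(x-1)_+^2$, the same bound follows for $\delta(\mathcal C,\mathcal D)$, with $(-d_m)_+$ in place of $(d_m)_+$. Lemma 3 yields parts 1 and 2 and the last assertion.

*Random designs.* We need an event that does not depend on the design. Let $\mathsf A$ be the diagonal matrix with entries $\hat F(m)(1-\hat\rho(m))$, $0<|m|\le K$, and let $\mathcal A=\{z:z^\top\mathsf Az\le\operatorname{tr}\mathsf A\}$. Conditionally on the design, Anderson's inequality bounds the simulated probability of $Z\in\mathcal A$ by $N(0,\Sigma)(\mathcal A)$.

For $0\le x\le C$,

$$\frac{1+v}{1+vx}\ge1+\frac v{1+v}(1-x)+c(1-x)^2.$$

Moreover, $\sum_m\hat F(m)d_m=(\mu*F)(0)-(\rho*F)(0)\ge-\|\rho\|_\infty$. By (7.3) and Lemma 3, if $c_0$ is small, then every design satisfies

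$$\operatorname{tr}(\mathsf A\Sigma)-\operatorname{tr}\mathsf A\ge-C+c\sum_m\hat F(m)d_m^2\ge cK/M.$$

Under either $N(0,\mathrm{Id})$ or $N(0,\Sigma)$, the form $z^\top\mathsf Az$ is a weighted sum of $2K$ independent $\chi^2_1$ variables. The weights lie in $[0,4]$ and sum to at least $cK$, so the variance is of order $K$. The Berry–Esseen theorem gives

$$N(0,\mathrm{Id})(\mathcal A)-N(0,\Sigma)(\mathcal A)\ge c\min(1,K^{1/2}/M)-CK^{-1/2}.$$

For small $c_0$ and large $n$, the last term is absorbed by the first. Averaging over the design proves part 3. ∎

### 7.2. Upper bounds

**Proof of Lemma 1.** Evenness is clear. There are at most $8r^2\ell$ choices of $(x_2,x_3,x_4)$, and each allows at most four values of $x_1$.

Write $e_r(x)=e^{2\pi ix/r}$ and $Q^*(y)=y_1^2/4-y_2^2/(4\omega)-y_3y_4$ on $\mathbb F_r^4$. For $k\ne0$ in $\mathbb F_r$, completing squares gives

$$\sum_{x\in\mathbb F_r^4}e_r\big(kQ(x)-y\cdot x\big)=-r^2e_r\big(-Q^*(y)/k\big).$$

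Indeed, the Gauss sums in $x_1$ and $x_2$ contribute $\left(\frac{-\omega}r\right)\left(\frac{-1}r\right)r=-r$, and the sum over $x_3,x_4$ contributes $r$. Since $r\,\mathbb I(Q(x)=0)=\sum_ke_r(kQ(x))$, Fourier inversion yields

$$r\,\mathbb I(Q(x)=0)=1+\sum_{y\in\mathbb F_r^4}a(y)e_r(y\cdot x),\qquad a(y)=\frac1{r^2}-\frac{\mathbb I(Q^*(y)=0)}r.$$

Consequently,

$$\widehat W(z)=\Phi(z)+\sum_ya(y)\Phi(z+y/r).$$

For $1\le k\le r$, the Fourier expansion of $\Phi_k$ gives $\sum_{j=0}^{r-1}\Phi_k(t+j/r)=r/k$. Hence $\sum_y\Phi(z+y/r)=r/\ell$. The lemma follows from $\Phi\ge0$ and $-1/r\le a(y)\le1/r^2$. ∎

**Proof of Lemma 2.** If $b-a=1/2$, take $\mu=\nu$ and use (2.2) and Markov's inequality.

In general, choose $\eta\le1/4$ and $\rho_0>0$ with $\rho\ge\rho_0$ on $[-2\eta,2\eta]$. Put $J=r^4$ and $i_0=\lceil\log_2J\rceil$, and let

$$w=\frac{\rho_0}{i_0+1}\sum_{i=0}^{i_0}\operatorname{tri}_{2^{-i}\eta}.$$

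Then $0\le w\le\rho$, $\hat w\ge0$ and $\sum_j\hat w(j)=\rho_0$. The $j$th Fourier coefficient of $\operatorname{tri}_t$ is at least $4t/\pi^2$ when $t|j|\le1/2$. Using the largest such $t$ among the widths $2^{-i}\eta$ gives

$$\hat w(j)\ge\frac c{(1+|j|)\ln r},\qquad|j|\le J.$$

Let $\rho_J$ be the Fourier partial sum of $\rho$ of degree $J$. Then $\|\rho-\rho_J\|_2^2\le C/J$ and, with $B=C\ln r$,

$$|\hat\rho_J(j)-\hat w(j)|\le B\hat w(j)\qquad\text{for all }j.\tag{7.5}$$

Let $\nu'$ be the symmetrized empirical measure of $\lceil16B^2\ln r\rceil$ independent uniform points of $T$, independent of $\boldsymbol\alpha$. For $k\ne0$, Hoeffding's inequality shows that the event $E_k=\{|\hat\nu'(k)|>1/B\}$ has probability at most $2r^{-8}$. Define

$$d\mu_0=w\,d\nu+(\rho-w)\,d(\nu*\nu').$$

This is a nonnegative symmetric measure on $S$ with at most $Cr^2\ell(\ln r)^3$ atoms.

Replacing $\rho$ by $\rho_J$ in this definition changes each Fourier coefficient by at most $\Xi=\int|\rho-\rho_J|\,d(\nu*\nu')$. The mean of $\nu*\nu'$ is Lebesgue measure, so $\mathbb E\,\Xi^2\le C/J$. Up to an error of at most $\Xi+C/J$, the difference $\hat\mu_0(m)-\hat\rho(m)$ therefore equals

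$$\sum_{k\ne0}\Big[\hat w(m-k)+(\hat\rho_J-\hat w)(m-k)\,\hat\nu'(k)\Big]\hat\nu(k).$$

Outside $E_k$, the bracket lies in $[0,2\hat w(m-k)]$ by (7.5), so it preserves the sign of $\hat\nu(k)$. On $E_k$, its modulus is at most $(1+B)\hat w(m-k)$. By (2.2), for every $m\in\mathbb Z$,

$$-\frac{4\rho_0}\ell-\Xi_m\le\hat\mu_0(m)-\hat\rho(m)\le\frac{4\rho_0}{r\ell}+\Xi_m,\tag{7.6}$$

where

$$\Xi_m=\Xi+\frac CJ+\sum_{k\ne0}\hat w(m-k)\big[4\Phi(k\boldsymbol\alpha)+(1+B)\mathbb I(E_k)\big].$$

Minkowski's inequality gives $\mathbb E\,\Xi_m^2\le C/(r^3\ell)$.

Let $S_\epsilon$ be the set of points of $S$ within distance $\epsilon$ of $T\setminus S$. It has Lebesgue measure $O(\epsilon)$, and $w$ vanishes on it. Thus $\mathbb E\mu_0(S_\epsilon)\le C\epsilon$. By Markov's inequality, some realization satisfies all three bounds

$$\Xi_0\le C/\ell,\qquad\sum_{|m|\le L}\Xi_m^2\le\frac{CL}{r^3\ell},\qquad\mu_0(S_\epsilon)\le C\epsilon.$$

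By (7.6), its total mass $Z_0$ satisfies $|Z_0-1|\le C/\ell\le1/2$ if $\ell_0$ is large. For $\mu=\mu_0/Z_0$,

$$d_m=\frac{\hat\mu_0(m)-\hat\rho(m)+(1-Z_0)\hat\rho(m)}{Z_0}.$$

Hence (2.3) holds with $\zeta_m=2\Xi_m+C/(\ell|m|)$. ∎

**Proof of Lemma 4.** We may assume that $\sum_I(\kappa_m)_+^2\le1/4$. Transform each coordinate as follows.

* If $\kappa_m\le0$, rescale it and add independent noise. This reproduces the target law exactly.
* If $\kappa_m>0$ and $m\in I$, divide it by $\sqrt{1-\kappa_m}$. The mean is then correct, and the Kullback–Leibler divergence is at most $C\kappa_m^2$.
* Otherwise, leave it unchanged. The divergence is at most $C\kappa_m^2\theta_m^2$.

Summing and applying Pinsker's inequality proves the first bound. For the reverse deficiency, assume $\sum_I\kappa_m^2\le1/4$, multiply the coordinates in $I$ by $\sqrt{1-\kappa_m}$, and leave the others unchanged. ∎

**Proof of Lemma 5.** Let $w_l>0$ be the mass of the pair $\pm x_l$, and choose $u_l\in U$ with $2u_l\equiv\pm x_l$. Put $N=\lfloor\sqrt n\rfloor$. There are integers $N_l$ with sum $n$ such that

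$$N_l\ge N+w_l\big(n-M(N+1)\big).$$

If all $w_l=1/M$, take instead $|N_l-n/M|\le1$. Observe at the points $(u_l,i/N_l)$, $1\le i\le N_l$.

The information ratios of this design satisfy $\lambda'_m\ge(1-2/M)\lambda_m(\mu)$. For equal masses, $|\lambda'_m-\lambda_m(\mu)|\le(M/n)\lambda_m(\mu)$. By (2.1) and Lemma 4 with $I=\{0<|m|\le K\}$, it remains to show that $\Delta(\mathcal D,\mathcal G(\lambda'))\le Cn^{-1/4}\le C/M$.

The functions $\varphi_m$ with $|m|<N/2$ are orthonormal on each grid. For polynomials of degree below $N/2$, the two experiments are therefore equivalent by sufficiency. This settles Case I.

In Case II, truncate $f$ at this degree. For $j\ge0$, the part of $h_f(u,\cdot)$ with $2^{j-1}N\le|m|<2^jN$ has $L^2$ norm at most $C(2^jN)^{-s-1}$. Each residue class modulo $N_l$ contains $O(2^j)$ of its frequencies. By Cauchy–Schwarz, its root mean square on the grid is at most $C2^{j/2}(2^jN)^{-s-1}$. Summing over $j$, we see that truncation moves the mean vector of (1.2) by at most $C\sqrt nN^{-s-1}\le Cn^{-1/4}$. By (2.1), the same is true in $\mathcal G(\lambda')$. Finally, the total variation distance between two standard Gaussian shifts is at most the distance between their means. ∎

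**Proof of Theorem 2.** *Part 1.* The bound is trivial for bounded $M$. Otherwise, use Bertrand's postulate to choose a prime $r\asymp M^{1/3}/\ln M$ for which Lemma 2, with $\ell=r$ and $L=K$, gives at most $M$ atoms. If $b-a=1/2$, take $r\asymp M^{1/3}$ instead. Lemmas 4 and 5, with $I=\{0<|m|\le K\}$, give

$$\delta_n(M)^2\le C\big(Kr^{-4}+r^{-2}+KM^{-2}\big)\le CKr^{-4},$$

because $r^2\le M\le K$.

*Part 2.* Choose a prime $r\asymp K^{(2s+3)/(8s+10)}$. This exponent lies strictly between $1/4$ and $1/2$. Put

$$\ell=\lceil\sqrt K\ln n/r\rceil,\qquad L=\lceil r^2\sqrt K\rceil,\qquad D=\lceil2\ln n\rceil,\qquad\epsilon=\frac D{2L}.$$

For large $n$, we have $\ell_0\le\ell\le r$ and $K\le L\le n$. Moreover,

$$nL^{-2s-2}\asymp r\sqrt K\asymp K^\gamma.\tag{7.7}$$

Lemma 2 gives a measure $\mu$ with at most $M'\asymp K^\gamma(\ln n)^4$ atoms. By splitting heavy atoms, represent it as at most $2M'$ masses $w_l\le1/M'$ at points $x_l$.

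We perturb $\mu$ so as to control the frequencies above $L$ while retaining (2.3). Let $\chi$ be the density of a sum of $2D$ independent uniform variables on $[-1/2,1/2]$. Its Fourier transform is $\hat\chi(z)=(\sin\pi z/(\pi z))^{2D}$. For $\phi\in[0,1)$, let $\chi_\phi$ put mass $\chi(j+\phi)$ at $(j+\phi)/(2L)$, $j\in\mathbb Z$. This measure has at most $2D+1$ atoms, all in $[-\epsilon,\epsilon]$. By Poisson summation,

$$\hat\chi_\phi(m)=\sum_{k\in\mathbb Z}\hat\chi\Big(\frac m{2L}+k\Big)e^{2\pi ik\phi}.\tag{7.8}$$

In particular, $\chi_\phi$ is a probability measure. Replace the mass at $x_l$ by $w_l$ times the translate of $\chi_{\phi_l}$ by $x_l$, with independent uniform $\phi_l$. Call the result $\tilde\mu$. Note that $(2/\pi)^{2D}\le1/n$.

If $|m|\le L$, the terms with $k\ne0$ in (7.8) sum to $O(1/n)$. Also $0\le\hat\chi\le1$ and $1-\hat\chi(m/(2L))\le CDm^2/L^2$. Since $|\hat\rho(m)|\le C/|m|$, it follows that

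$$\operatorname{Re}\hat{\tilde\mu}(m)-\hat\rho(m)\le(d_m)_++CD/L,\qquad0<|m|\le L.$$

If $|m|>L$, the mean of (7.8) is at most $1/n$. Since $\sum w_l^2\le1/M'$, Hoeffding's inequality provides a realization with

$$|\operatorname{Re}\hat{\tilde\mu}(m)-\hat\rho(m)|\le C\sqrt{\ln n/M'},\qquad L<|m|\le n.$$

The mass of $\tilde\mu$ outside $S$ is at most $C\epsilon$. Move this mass to 0 and symmetrize. The resulting measure $\mu^*$ has $O(K^\gamma\ln^5n)$ atoms. As $D/L$ is smaller than both $1/(r\ell)$ and $M'^{-1/2}$, the numbers $d_m^*=\hat\mu^*(m)-\hat\rho(m)$ satisfy

$$d_m^*\le\frac C{r\ell}+\zeta_m\quad(0<|m|\le L),\qquad d_m^*\le C\sqrt{\frac{\ln n}{M'}}\quad(L<|m|\le n).$$

Apply Lemma 4 with $I=\{0<|m|\le K\}\cup\{K<|m|\le L:\zeta_m>1/(r\ell)\}$. By (2.1), (2.3) and (7.7),

$$\delta\big(\mathcal G(\lambda(\mu^*)),\mathcal C\big)^2\le C\Big(\frac K{(r\ell)^2}+\frac L{r^3\ell}+\frac1{\ell^2}+\frac{nL^{-2s-2}\ln n}{M'}+n^{-2s-1}\Big)\le\frac C{\ln n}.$$

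Lemma 5, with $M=\lceil K^\gamma\ln^6n\rceil\le n^{1/4}$, adds an error $CK^{1/2}/M\to0$. Larger $M$ are covered by monotonicity. ∎

**Proof of Theorem 3.** Let $x_1,\dots,x_M$ be independent with density $\rho$, and let $\mu$ be their symmetrized empirical measure. Then $\mathbb Ed_m^2\le1/M$ and $\mathbb Ed_m^4\le C/M^2$.

*Part 1.* Take $I=\{0<|m|\le K\}\cup\{m:Md_m^2>(m/K)^2\}$, which is finite. By (2.1), $\sum_{m\notin I}d_m^2\theta_m^2\le CK/M$. Moreover,

$$\mathbb E\sum_{m\in I}d_m^2\le\frac{2K}M+\sum_{|m|>K}\frac{MK^2}{m^2}\,\mathbb Ed_m^4\le\frac{CK}M.$$

Fix a realization for which the sum is at most its mean, and apply Lemmas 4 and 5.

*Part 2.* We may assume that $M\ge\sqrt K$. The proof has three steps.

*Simulation given a pilot value.* Let $X$ be the data of $\mathcal G(\lambda(\mu))$. Fix $\tilde\theta\in\ell_2$ and put $\vartheta=\theta-\tilde\theta$. Output

$$Y_m=X_m+(1-\sqrt{\lambda_m})\tilde\theta_m=\theta_m+(\sqrt{\lambda_m}-1)\vartheta_m+\xi_m,$$

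and discard the design. We claim that

$$\|\operatorname{law}(Y)-\operatorname{law}(\theta+\xi)\|_{TV}\le\frac CM\big(\|\vartheta\|_2+\|\vartheta\|_4^2\big).\tag{7.9}$$

We have $|\sqrt\lambda-1-(\lambda-1)/2|\le(\lambda-1)^2$. So replacing $\sqrt{\lambda_m}-1$ by $(\lambda_m-1)/2$ costs at most $C\|\vartheta\|_2/M$ in total variation. The remaining shift is $M^{-1}\sum_lV(x_l)$, where

$$V(x)_m=-\frac{\vartheta_m(\cos2\pi mx-\hat\rho(m))}{2(1-\hat\rho(m))}.$$

The vectors $V(x_l)$ are independent and centered, with norm at most $C\|\vartheta\|_2$. We may assume that this bound is at most $M$, since otherwise (7.9) is trivial. Using $e^t\le1+t+t^2$ for $|t|\le1$, the $\chi^2$ divergence of $\xi+V(x_1)/M$ from $\xi$ is

$$\mathbb E\exp\frac{\langle V(x_1),V(x_2)\rangle}{M^2}-1\le\frac{\mathbb E\langle V(x_1),V(x_2)\rangle^2}{M^4}\le\frac{C\|\vartheta\|_4^4}{M^4}.$$

For the last inequality, centering in each variable is a contraction in $L^2(\rho\otimes\rho)$, the density $\rho$ is bounded, and the cosines are orthogonal for Lebesgue measure.

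Thus one summand changes the law of $\xi$ by at most $C\|\vartheta\|_4^2/M^2$ in total variation. Convolution does not increase this distance. Adding the $M$ summands one at a time proves (7.9).

*The pilot estimator.* Suppose that we observe $\theta_m+\sigma_m\xi_m$ with $\sigma_m^2\le2$ for $0<|m|\le K^2$. Soft-threshold these observations at $t_m=|m|/K$, and set all other coordinates to zero. Frequencies $|m|\le K$ contribute $O(K)$ to both $\mathbb E\|\vartheta\|_2^2$ and $\mathbb E\|\vartheta\|_4^4$.

For $K<|m|\le K^2$, we have $|\vartheta_m|\le\min(|\theta_m|,2t_m)$ if $|\sigma_m\xi_m|\le t_m$, and $|\vartheta_m|\le2|\sigma_m\xi_m|$ otherwise. Hence

$$\mathbb E(\vartheta_m^2+\vartheta_m^4)\le Ct_m^2\theta_m^2+Ce^{-t_m^2/8}.$$

By (2.1), these terms sum to $O(K)$, and $\sum_{|m|>K^2}\theta_m^2\le C$. Therefore

$$\mathbb E\big(\|\vartheta\|_2+\|\vartheta\|_4^2\big)\le C\sqrt K.\tag{7.10}$$

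Such observations are available in $\mathcal G(1)$. They are also available in $\mathcal G(\lambda(\mu))$, unless $\lambda_m<1/2$ for some $0<|m|\le K^2$. By Hoeffding's inequality, this has probability at most $CK^2e^{-cM}\le C/M$.

*Sample splitting.* We use the two-step device of Nussbaum (1996). Assume that $n$ and $M$ are even; by Lemma 4, ignoring one observation costs only $O(\sqrt K/n)$. Take two independent random designs, each with $M/2$ channels and $n/2$ observations. Lemma 5 converts each into a sequence experiment with parameter $\theta/\sqrt2$, with error $O(\sqrt K/M)$.

Build a pilot from the first half, and use it to transform the second half into $Y^{(2)}$. By (7.9) and (7.10), up to an error $O(\sqrt K/M)$ in total variation, $Y^{(2)}$ has the law of $\theta/\sqrt2+\xi$ and is independent of the first half, including its design. Next build a pilot from $Y^{(2)}$, and use it to transform the first half into $Y^{(1)}$. This adds an error of the same order. The law of $(Y^{(1)}+Y^{(2)})/\sqrt2$ is then within $C\sqrt K/M$ of that of $\theta+\xi$, uniformly in $f\in\mathcal F$. ∎
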